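\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Construction}{Construction}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Span}{Span}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\\*}

\title{Minimal partial realizations of nonlinear switched systems\\[4pt]
\large A Lie--Hankel matrix approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the minimal partial-realization problem for continuous-time switched systems
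with real-analytic, input-affine modes, external switching and no resets, locally around
one initial state. The data may be the Markov parameters up to a given length, or the
Volterra kernels up to a given order. The least dimension of a system that reproduces
realizable data is an explicit difference of sums of ranks. No rank-stabilization or
genericity hypothesis is needed. We construct one minimal partial realization from the
data and describe all the others. We also show that every system of this class has
coordinates in which minimal partial realizations of all orders arise by deleting states.
These truncations have the best error exponent among all time-invariant models whose
state has the same dimension and depends continuously on the dwell times. This holds as
the horizon tends to zero, and as the input amplitude tends to zero on a short horizon.
At a uniformly exponentially stable equilibrium, the optimal exponent for small inputs
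is attained on the infinite horizon by a stable truncation.
\end{abstract}

\section{Introduction}

\head{The main objective of the paper}
Petreczky and van Schuppen \cite{PvS} asked for the smallest switched system that
reproduces a given initial segment of Markov parameters, for an algorithm that finds it,
and for a description of all such systems. They answered these questions for linear
modes, assuming that three consecutive Hankel matrices have equal rank. They proposed to
extend the theory to other hybrid systems and to use it for model reduction. Our
objective is to answer the same questions for \emph{nonlinear} modes, with no assumption
of that kind, and to determine the best order of accuracy that a reduced model can have.

\head{The class of nonlinear switched systems}
A \emph{nonlinear switched system} (NSS) consists of finitely many real-analytic,
input-affine control systems on a common state space. The active mode is an input, and
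the state does not jump at a switch. We work near one initial state. An NSS with a
single mode is an ordinary nonlinear control system. To our knowledge the main results
are new in that case too.

\head{Motivation}
Kalman \cite{Kalman} and Tether \cite{Tether} found the least dimension of a linear
system with prescribed first Markov parameters. Fliess \cite{Fliess83} found the least
dimension of a nonlinear system when \emph{all} its Markov parameters are prescribed.
In identification and model reduction one is usually between these two situations. The
system is nonlinear, and only a few derivatives or a few Volterra kernels are known or
need to be kept.

\head{Contribution of the paper}
We prove the following for NSSs.
\begin{itemize}
\item \textbf{Minimal dimension} (Theorem \ref{th:dim}).\\
We characterize the realizable data of order $N$. Their minimal partial realizations
have dimension
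\[
 \nu_N=\sum_{i+j=N}\rank\Lambda_{i,j}-\sum_{i+j=N-1}\rank\Lambda_{i,j},
\]
where the $\Lambda_{i,j}$ are blocks of the Lie--Hankel matrix that the data determine.
\item \textbf{Algorithm and classification} (Theorem \ref{th:all}).\\
An explicit formula gives one minimal partial realization. Up to a change of
coordinates, the others are obtained by changing a specified set of its Taylor
coefficients.
\item \textbf{Nested partial realizations} (Theorem \ref{th:nest}).\\
Every NSS has one coordinate system whose truncations give minimal partial realizations
of all orders. For Volterra kernels at a uniformly exponentially stable equilibrium,
these partial realizations are stable.
\item \textbf{Optimal order of model reduction} (Theorem \ref{th:err}).\\
Suppose that $s=\min\{N\mid\nu_N>k\}$ is finite. Then the least worst-case error of a
$k$-state model lies between two constant multiples of $\eps^s$ as $\eps\to0$. Here
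$\eps$ is the horizon, or the input amplitude on a short horizon. In the stable case the
latter horizon may be infinite. The lower bound covers all time-invariant models whose
state is continuous in the dwell times, even if they are not smooth and depend on
$\eps$. The constants depend on the system.
\end{itemize}

\head{Lie--Hankel matrix approach}
The tangent space at the initial state carries two filtrations, one by Lie brackets and
one by derivatives of the output. In a basis adapted to both, the $k$th vector is first
reached at some order $r_k$ and first observed at some order $o_k$. We integrate this
basis by composing flows of brackets, \emph{sorted by the sums $r_k+o_k$}. With this
ordering, the $k$th coordinate has no influence on Markov parameters of order below
$r_k+o_k$. All four theorems rest on this fact.

\head{Related work}
For linear systems, the dimension formula is due to \cite{Kalman,Tether}. Nested partial
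realizations and their relation to the Lanczos process appear in \cite{Rissanen,GL}, and
Bruhat decompositions of Hankel matrices appear in \cite{HMP}. Our statements are
modelled on these results. Partial realization and moment matching within the bilinear
and linear switched classes are treated in \cite{Isidori73,Gollmann,PvS,Bastug,PWL}.

Complete nonlinear realization is treated in
\cite{Fliess83,Reutenauer,IsidoriBook,Jakubczyk}; see also the recent work \cite{BLM} on
convergent realizations. Nonlinear systems can be matched to any finite order by
bilinear ones \cite{Krener75}, in general with many more states. Finite Volterra series
are realized in \cite{Crouch,Rugh}. Realizing a finite series prescribes the higher
kernels to be zero, whereas we leave them free. Homogeneous approximation
\cite{SBIR,AI} keeps the lowest-order part of a system or of a series.

Coordinates built from flows of brackets are classical. The first inequality of Lemma
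\ref{lem:ord} says that they are \emph{privileged} \cite{Hermes,Bellaiche,Jean}, and we
reprove it only because we need zero weights. The additional ingredient is the ordering
of the flows, which gives the second inequality of that lemma.

Nonlinear balancing \cite{Scherpen,CK} and nonlinear moment matching \cite{Astolfi}
construct reduced models by other criteria, and \cite{Redmann} gives upper error bounds
for quadratic-bilinear systems. Our lower bound uses a fibre argument of the kind
familiar from nonlinear widths \cite{DHM}.

\head{Outline of the paper}
Sections \ref{s:info} and \ref{s:ex} describe the problem informally and give an
example. Sections \ref{s:sys} and \ref{s:real} fix the notation and recall realization
theory. Section \ref{s:main} states the results and Section \ref{s:pf} proves them.
Section \ref{s:concl} discusses their scope. Appendix \ref{a:coord} proves the three
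lemmas on adapted coordinates, and Appendix \ref{a:class} records two classical facts.

\section{Informal problem formulation}\label{s:info}

\head{Brief review of the linear case}
Suppose that $CB,CAB,\dots,CA^NB$ are known. They fill a triangular corner of the Hankel
matrix. The least rank of a completion of this corner is a difference of sums of ranks
of known blocks. The Kalman--Tether theorem says that a linear system attains this rank.

\head{Markov parameters for NSSs}
The Markov parameters of an NSS are the iterated Lie derivatives of its output map at
the initial state. They are indexed by words with two kinds of letters, one for each
drift and one for each input vector field. We may count all letters of a word, or only
its input letters. A bound on the first count specifies the response for short times.
A bound on the second specifies the first Volterra kernels.

\head{Partial-realization problem for NSSs}
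We must choose the unknown Markov parameters so that the whole family has a realization
of least dimension. Setting them to zero is not optimal. For instance, the first two
kernels of $\dot x=-x+x^2+u$, $y=x$, $x(0)=0$, are reproduced by this one-state system.
If the higher kernels must vanish, a minimal realization is $\dot x_1=-x_1+u$,
$\dot x_2=-x_2+x_1^2$, $y=x_1+x_2$. The unknown entries of the Lie--Hankel matrix cannot
be chosen independently, so it is not evident that the bound from matrix completion is
attained. We show that it is.

\section{Numerical example}\label{s:ex}

This section uses the notation of Section \ref{s:main}, and only input letters are
counted. Consider two modes $q\in\{1,2\}$, with $a_1=2$, $a_2=5$, $x(0)=0$ and
\begin{align*}
 \dot x_1&=-x_1+u, & \dot x_3&=-3x_3+x_1^2, & y&=x_1+x_2^2+x_3+x_4,\\
 \dot x_2&=-a_qx_2+u, & \dot x_4&=-4x_4+2x_1^2+x_1x_3+2x_1u.
\end{align*}
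Put $\zeta=x_4-x_1^2$. Then $\dot\zeta=-4\zeta+x_1x_3$ and
$y=x_1+x_1^2+x_2^2+x_3+\zeta$. The directions of $x_1,x_2,x_3,\zeta$ are first produced
by brackets with $1,1,2,3$ input letters. The linearization observes all of them except
that of $x_2$, which is observed after one derivative along the input field. The labels
$(r_k,o_k)$ are therefore
\[
 (1,0),\quad(1,1),\quad(2,0),\quad(3,0).
\]
The blocks $\Lambda_{0,j}$ vanish, and $\Lambda_{1,0},\Lambda_{1,1},\Lambda_{2,0}$ have
ranks $1,2,2$. Hence $\nu_1=1$ and $\nu_2=2+2-1=3$, while $\nu_3=4$. The first two
kernels need three states, although each block $\Lambda_{i,j}$ with $i+j\le2$ has rank
at most two.

For inputs of amplitude $\eps$ on the infinite horizon, the best models with one, two
and three states have errors of order $\eps^2$, $\eps^2$ and $\eps^3$. Deleting $\zeta$
attains the last order. Deleting $x_4$ in the original coordinates gives only $\eps^2$.

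\section{Nonlinear switched systems}\label{s:sys}

\subsection{Notation}

The set $\N$ contains $0$, and $\|\cdot\|$ is the maximum norm or the induced matrix
norm. For a vector field $f$ we write $f^k$ for its $k$th component, $e^{tf}$ for its
flow and $f\varphi$ for the derivative of a function $\varphi$ along $f$. For a tangent
vector $e$ at $x_0$ we write $e\varphi=d\varphi(x_0)e$.

Fix a finite non-empty set $Q$ of modes and integers $m\ge0$, $p\ge1$. Put
$\bar p=p|Q|$ and $X=Q\cup(Q\times\{1,\dots,m\})$. The set of words over $X$ is $X^*$,
the empty word is $1$, and $|w|$ is the length of $w$. Let $L$ be the Lie algebra
generated by $X$ in the algebra $\R\langle X\rangle$ of noncommutative polynomials.
Maps defined on words are extended linearly to polynomials.

Fix a \emph{weight} $\omega:X\to\N$ and extend it additively to words. Put
\[
 W_i=\{w\in X^*\mid\omega(w)\le i\},\qquad L_i=L\cap\Span W_i,\qquad L_{-1}=\{0\}.
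\]
Unless stated otherwise $\omega$ is arbitrary. The two main choices are the
\emph{length weight} $\omega\equiv1$ and the \emph{Volterra weight} $\omega(q)=0$,
$\omega((q,j))=1$. If some letter has weight zero, the sets $W_i$ are infinite.

Given $r_1,\dots,r_n\in\N\cup\{\infty\}$ and $\alpha\in\N^n$, put
$\wt\alpha=\sum_k\alpha_kr_k$, where $0\cdot\infty=0$. For an analytic germ $\varphi(z)$
at $0\in\R^n$, let $\ord\varphi$ be the least $\wt\alpha$ such that $z^\alpha$ occurs in
its Taylor series, and let $\ord0=\infty$. We have
$\ord(\varphi\psi)\ge\ord\varphi+\ord\psi$, and $\ord\partial_k\varphi\ge\ord\varphi-r_k$
if $r_k$ is finite. If $\ord\varphi>0$ then $\varphi(0)=0$.

\subsection{Definition of nonlinear switched systems}

\begin{Definition}[NSS]
An NSS $\Sigma$ of dimension $n\ge0$ is a system
\[
 \dot x=f_{q(t)}(x)+\sum_{j=1}^m u_j(t)f_{(q(t),j)}(x),\qquad
 y=h_{q(t)}(x),\qquad x(0)=x_0\in\R^n,
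\]
where the vector fields $f_a$, $a\in X$, and the $\R^p$-valued maps $h_q$ are
real-analytic near $x_0$. We stack the $h_q$ into one $\R^{\bar p}$-valued map $h$. Two
NSSs are \emph{isomorphic} if they differ by a local analytic change of coordinates.
\end{Definition}

\begin{Definition}[Experiments and responses]
An \emph{experiment} is a sequence $v=(q_1,u_1,t_1)\cdots(q_l,u_l,t_l)$ with $l\ge0$,
$q_i\in Q$, $u_i\in[-1,1]^m$ and \emph{dwell times} $t_i\ge0$. Its \emph{duration} is
$|v|=\sum t_i$. It applies the mode $q_i$ and the constant input $u_i$ for time $t_i$,
for $i=1,\dots,l$ in turn. The \emph{response} $y_\Sigma(v)$ is the value of $h$ at the
final state.
\end{Definition}

Stacking the outputs adds no information, since $h_q$ is read by appending $(q,0,0)$ to
$v$. Let $\Sigma^\eps$ be the system with vector fields $\eps^{\omega(a)}f_a$ and the
same $h$ and $x_0$. For the length weight, $\Sigma^\eps$ on the horizon $\tau$ is
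$\Sigma$ on the horizon $\eps\tau$. For the Volterra weight, it is $\Sigma$ driven by
inputs of amplitude at most $\eps$.

\section{Overview of realization theory for NSSs}\label{s:real}

The facts in this section are standard \cite{Fliess81,IsidoriBook}.

\subsection{Markov parameters}

For $w=a_1\cdots a_l$ let $f_w$ be the differential operator $f_{a_1}\cdots f_{a_l}$.
If $\ell\in L$, then $f_\ell$ is a vector field. The \emph{Markov parameters} of
$\Sigma$ are
\[
 S_\Sigma(w)=(f_wh)(x_0),\qquad w\in X^*.
\]
An $\R^{\bar p}$-valued map $S$ on a set of words is \emph{convergent} if
$\|S(w)\|\le KR^{|w|}|w|!$ for some constants $K,R>0$. Every $S_\Sigma$ is convergent.

For an experiment $v$ put $b_i=q_i+\sum_j(u_i)_j\,(q_i,j)\in\Span X$, and define
$I_w(v)$ by
\[
 \exp(t_1b_1)\cdots\exp(t_lb_l)=\sum_{w}I_w(v)\,w.
\]
Then $I_w(v)$ is a homogeneous polynomial of degree $|w|$ in the dwell times, and
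$|I_w(v)|\le|v|^{|w|}/|w|!$. A convergent $S:X^*\to\R^{\bar p}$ defines the responses
\begin{equation}\label{eq:cf}
 y_S^\eps(v)=\sum_w\eps^{\omega(w)}S(w)I_w(v)
\end{equation}
for $|\eps|\le1$ and $|v|\le\tau_0$, where $\tau_0>0$ is small. If $S=S_\Sigma$ and
$\tau_0$ is small enough, then $y_S^\eps=y_{\Sigma^\eps}$.

Differentiating $\sum_wS(w)I_w(v)$ once in each dwell time at zero gives
$S(b_1\cdots b_l)$. The possible $b_i$ span $\Span X$, so these derivatives determine
$S$. For the Volterra weight, the coefficient of $\eps^i$ in \eqref{eq:cf} is the $i$th
term of the Volterra series. Prescribing $S$ on $W_N$ then means prescribing the germs
of the kernels of orders $0,\dots,N$, for all sequences of modes.

\subsection{The realization theorem}

The \emph{Lie rank} of $S:X^*\to\R^{\bar p}$ is the rank of the linear map
$L\ni\ell\mapsto(S(\ell w))_{w\in X^*}$, which we call the \emph{Lie--Hankel matrix}.

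\begin{Theorem}[\cite{Fliess83}; see also \cite{IsidoriBook,Jakubczyk}]\label{th:fliess}
A map $S:X^*\to\R^{\bar p}$ equals $S_\Sigma$ for some NSS $\Sigma$ if and only if it is
convergent and has finite Lie rank. The least dimension of such an NSS is the Lie rank.
\end{Theorem}

\section{Main results of the paper}\label{s:main}

\subsection{Partial-realization problem}

\begin{Definition}[Partial realization]
\emph{Data of order $N\in\N$} are a map $S:W_N\to\R^{\bar p}$. An NSS $\Sigma$ is an
\emph{$N$-partial realization} of $S$ if $S_\Sigma=S$ on $W_N$. It is \emph{minimal} if
no $N$-partial realization has smaller dimension. For a map on $X^*$, these terms refer
to its restriction to $W_N$.
\end{Definition}

\begin{Problem}
Decide whether given data have a partial realization. Find the minimal dimension and all
minimal partial realizations. Determine how well they approximate the complete behaviour
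from which the data were taken.
\end{Problem}

\subsection{Blocks of the Lie--Hankel matrix}

For $i,j\ge0$ with $i+j\le N$, the data determine the linear map
\[
 \Lambda_{i,j}:L_i\to(\R^{\bar p})^{W_j},\qquad \ell\mapsto(S(\ell w))_{w\in W_j}.
\]
We call the data \emph{admissible} if they are convergent and all these maps have finite
rank. If every letter has positive weight, then $W_N$ is finite and all data are
admissible. For admissible data put
\begin{equation}\label{eq:nu}
 \nu_N=\sum_{i+j=N}\rank\Lambda_{i,j}-\sum_{i+j=N-1}\rank\Lambda_{i,j}.
\end{equation}

\subsection{Solution of the partial-realization problem}

\begin{Theorem}[Existence and minimal dimension]\label{th:dim}
Data of order $N$ have an $N$-partial realization if and only if they are admissible.
In that case the minimal $N$-partial realizations have dimension $\nu_N$.
\end{Theorem}

Minimal partial realizations of a given system are found as follows.

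\begin{Construction}[Adapted coordinates]\label{con}
Let $\Sigma$ have dimension $n$. For $i,j\in\N$ define subspaces of the tangent space at
$x_0$ by
\[
 F_i=\{f_\ell(x_0)\mid\ell\in L_i\},\qquad
 Z_j=\{e\mid e(f_wh)=0\text{ whenever }\omega(w)<j\}.
\]
The $F_i$ increase, and the $Z_j$ decrease from $Z_0=\R^n$. For any two chains of
subspaces of $\R^n$ there is a basis such that every member of either chain is spanned
by a part of it (Bruhat decomposition). So we can choose a basis $e_1,\dots,e_n$ and
\emph{labels} $r_k,o_k\in\N\cup\{\infty\}$ with
\begin{equation}\label{eq:adapt}
 F_i=\Span\{e_k\mid r_k\le i\},\qquad Z_j=\Span\{e_k\mid o_k\ge j\}.
\end{equation}
Put $s_k=r_k+o_k$, number the basis so that $s_1\le\dots\le s_n$, and put
$s_{n+1}=\infty$. If $r_k$ is finite, choose $\ell_k\in L_{r_k}$ with
$f_{\ell_k}(x_0)=e_k$ and put $Y_k=f_{\ell_k}$. Otherwise let $Y_k$ be the constant
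field $e_k$. The map
\[
 z\mapsto e^{z_1Y_1}\circ e^{z_2Y_2}\circ\dots\circ e^{z_nY_n}(x_0)
\]
is a local analytic diffeomorphism, and we call $z$ \emph{adapted coordinates}. For
$0\le k\le n$, the \emph{truncation} $\Sigma_k$ is obtained by writing $\Sigma$ in these
coordinates, deleting the last $n-k$ differential equations, and putting
$z_{k+1}=\dots=z_n=0$ in the remaining equations and in $h$.
\end{Construction}

We call $\Sigma$ \emph{stable} if $f_q(x_0)=0$ for all $q\in Q$ and the linear switched
system with matrices $A_q=Df_q(x_0)$ is uniformly exponentially stable. This means that
there are $K,\lambda>0$ such that, for every switching signal, its transition matrices
over time $t$ have norm at most $Ke^{-\lambda t}$.

\begin{Theorem}[Nested partial realizations]\label{th:nest}
For every NSS $\Sigma$ and every choice of adapted coordinates, the following hold.
\begin{enumerate}
\item The truncation $\Sigma_k$ reproduces all Markov parameters of $\Sigma$ of weight
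less than $s_{k+1}$. If $s_{k+1}$ is finite, no NSS of dimension at most $k$ reproduces
all those of weight at most $s_{k+1}$.
\item For every $N$ we have $\nu_N=\#\{k\mid s_k\le N\}$, and $\Sigma_{\nu_N}$ is a
minimal $N$-partial realization of $S_\Sigma$. If $N$ is at least as large as every
finite $s_k$, it is a minimal complete realization.
\item If $\omega$ is the Volterra weight and $\Sigma$ is stable, then $\Sigma_{\nu_N}$
is stable for every $N$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Linear modes]
Take the length weight and a system $\dot x=A_qx+B_qu$, $y=C_qx$, $x_0=0$. Brackets with
no input letter vanish at $0$, those with one are constant fields, and all others are
zero. So the $Y_k$ can be taken constant, and the truncations are linear switched
systems. Moreover $\Lambda_{0,j}=0$, and $\Lambda_{i+1,j}$ has the rank of the Hankel
block $H_{\Phi,j,i}$ of \cite{PvS}, where $\Phi$ consists of the zero-state response.
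Thus \eqref{eq:nu} gives the minimal dimension in this case without the rank condition
of \cite{PvS}, and nonlinear models do not reduce it. For one mode it is the
Kalman--Tether formula.
\end{Remark}

\subsection{A Kalman--Ho-like algorithm and all minimal partial realizations}

A \emph{test of weight at most $j$} is a finite formal sum $P=\sum_{w\in W_j}c_ww$ whose
coefficients are row vectors $c_w\in\R^{1\times\bar p}$. For a polynomial $\pi$ we write
$S(\pi P)=\sum c_wS(\pi w)$, and we write $f_Ph=\sum c_wf_wh$.

\begin{Definition}[Pivots]
Let $S$ be admissible data of order $N$ and put $\nu=\nu_N$. A \emph{system of pivots}
consists of $r_k,o_k\in\N$, elements $\ell_k\in L_{r_k}$ and tests $P_k$ of weight at
most $o_k$, for $k=1,\dots,\nu$, such that $r_1+o_1\le\dots\le r_\nu+o_\nu\le N$ and
\begin{itemize}
\item[(P1)] $S(\ell_kw)=0$ if $\omega(w)<o_k$;
\item[(P2)] $S(\ell P_k)=0$ if $\ell\in L_{r_k-1}$;
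\item[(P3)] $S(\ell_kP_j)=\delta_{jk}$ if $r_k+o_j\le N$.
\end{itemize}
\end{Definition}

\begin{Algorithm}\label{alg}
The input is admissible data $S$ of order $N$.
\begin{enumerate}
\item Choose a system of pivots. For $\alpha\in\N^\nu$ put
$\ell^\alpha=\ell_\nu^{\alpha_\nu}\cdots\ell_1^{\alpha_1}$.
\item For $a\in X$ and $j=1,\dots,\nu$ form
\[
 \varphi_j(z)=\sum_{\wt\alpha\le N-o_j}S(\ell^\alpha P_j)\frac{z^\alpha}{\alpha!},
 \qquad
 \varphi_{a,j}(z)=\sum_{\wt\alpha\le N-o_j-\omega(a)}S(\ell^\alpha aP_j)
 \frac{z^\alpha}{\alpha!}.
\]
\item Let $J$ be the matrix with entries $J_{jk}=\partial_k\varphi_j$. Return the NSS on
$\R^\nu$ with initial state $0$ and
\[
 \hat f_a=J^{-1}(\varphi_{a,1},\dots,\varphi_{a,\nu})^T,\qquad
 \hat h(z)=\sum_{\wt\alpha\le N}S(\ell^\alpha)\frac{z^\alpha}{\alpha!}.
\]
\end{enumerate}
\end{Algorithm}

\begin{Theorem}[All minimal partial realizations]\label{th:all}
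Let $S$ be admissible data of order $N$. Then pivots exist, and for every choice of
pivots the following hold.
\begin{enumerate}
\item The series in Algorithm \ref{alg} converge near $0$, the matrix $J(0)$ is the
identity, and the algorithm returns a minimal $N$-partial realization.
\item An NSS is a minimal $N$-partial realization if and only if it is isomorphic to a
system with initial state $0$, vector fields $\hat f_a+\eta_a$ and output $\hat h+\psi$,
where $\eta_a,\psi$ are analytic and
\begin{equation}\label{eq:free}
 \ord\eta_a^k>N-o_k-\omega(a)\quad(a\in X,\ 1\le k\le\nu),\qquad\ord\psi>N.
\end{equation}
\item If $\Lambda_{0,N}=0$, some minimal $N$-partial realization has polynomial vector
fields and a polynomial output map.
\end{enumerate}
\end{Theorem}

The condition $\Lambda_{0,N}=0$ holds if all letters have positive weight. It also holds
for Volterra kernels taken at a common equilibrium of the modes.

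\begin{Remark}[Computation]
Suppose that all letters have positive weight. On the finite-dimensional space
$\Span W_N$ put $x_0=1$ and $h=S$, and let $f_a(x)$ be $xa$ with the words outside $W_N$
discarded. This is an $N$-partial realization. Its spaces $F_i$ and $Z_j$ are found by
Gaussian elimination, and the proof of Theorem \ref{th:all} reads off pivots from them.
So Algorithm \ref{alg} is a finite procedure in this case, and Theorem \ref{th:fliess}
is not needed.
\end{Remark}

\subsection{Optimal order of model reduction}

We compare truncations with a class of models much larger than the NSSs.

\begin{Definition}[$k$-state model]
A \emph{$k$-state model on the horizon $\tau$} consists of a metric space $\mathcal Z$
of covering dimension at most $k$ and two maps on the experiments of duration at most
$\tau$, a state $\chi(v)\in\mathcal Z$ and a response $\hat y(v)\in\R^{\bar p}$. We
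require that
\begin{itemize}
\item[(M1)] $\chi(v)$ is continuous in the dwell times when the $q_i$ and $u_i$ are
fixed;
\item[(M2)] $\chi(v)=\chi(v')$ implies $\hat y(vv'')=\hat y(v'v'')$ whenever both sides
are defined.
\end{itemize}
\end{Definition}

Any time-invariant switched system on a manifold of dimension at most $k$ is such a
model, provided that its vector fields are locally Lipschitz and its solutions exist up
to time $\tau$. Its output map may be arbitrary. A clock counts as a state. Put
\[
 E_k(\eps,\tau)=\inf_{k\text{-state models}}\ \sup_{|v|\le\tau}\|y_S^\eps(v)-\hat y(v)\|.
\]
The model may depend on $\eps$. When $S=S_\Sigma$ and $\tau=\infty$, we read $y_S^\eps$
as $y_{\Sigma^\eps}$.

\begin{Theorem}[Optimal error exponent]\label{th:err}
Let $S:X^*\to\R^{\bar p}$ be convergent, and let every $\Lambda_{i,j}$ have finite rank.
Let $k\in\N$, and assume that $s=\min\{N\mid\nu_N>k\}$ is finite.
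\begin{enumerate}
\item For every sufficiently small $\tau>0$ there are $c,C,\eps_0>0$ such that
\begin{equation}\label{eq:two}
 c\,\eps^s\le E_k(\eps,\tau)\le C\eps^s\qquad(0<\eps\le\eps_0).
\end{equation}
The upper bound is achieved by $\hat\Sigma^\eps$ for one NSS $\hat\Sigma$ that does not
depend on $\eps$. If $S=S_\Sigma$, then $s=s_{k+1}$ and one can take
$\hat\Sigma=\Sigma_k$.
\item If $\omega$ is the Volterra weight and $S=S_\Sigma$ with $\Sigma$ stable, then
$s\ge1$ and \eqref{eq:two} also holds for $\tau=\infty$. The upper bound is achieved
with the stable truncation $\hat\Sigma=\Sigma_{\nu_{s-1}}$.
\end{enumerate}
\end{Theorem}

The rank hypothesis holds for every $S_\Sigma$. If all letters have positive weight, it
holds for every $S$, so Part 1 also applies to behaviours that have no finite-dimensional
realization. If $S=S_\Sigma$, $k\le n$ and $s=\infty$, then $\Sigma_k$ is exact by
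Theorem \ref{th:nest}.

\section{Proof of the partial-realization theorems}\label{s:pf}

\subsection{Properties of adapted coordinates}

The following three lemmas use the notation of Construction \ref{con}, and $\ord$ refers
to the labels $r_k$. They are proved in Appendix \ref{a:coord}. If $\wt\alpha<\infty$ we
put $\ell^\alpha=\ell_n^{\alpha_n}\cdots\ell_1^{\alpha_1}$, omitting the factors with
exponent zero. This polynomial lies in $\Span W_{\wt\alpha}$.

\begin{Lemma}[Ranks]\label{lem:rank}
For the Markov parameters of $\Sigma$,
\[
 \rank\Lambda_{i,j}=\#\{k\mid r_k\le i,\ o_k\le j\},\qquad
 \nu_N=\#\{k\mid s_k\le N\}\le n.
\]
\end{Lemma}

\begin{Lemma}[Orders]\label{lem:ord}
Let $\varphi$ be an analytic germ, written in adapted coordinates. If $\wt\alpha<\infty$,
the coefficient of $z^\alpha$ in $\varphi$ is $(f_{\ell^\alpha}\varphi)(0)/\alpha!$.
Moreover, for all $a\in X$, all words $w$ and all $k$ with $r_k<\infty$,
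\begin{align}
 \ord(f_a\varphi)&\ge\ord\varphi-\omega(a),\label{eq:reach}\\
 \ord(\partial_kf_wh)&\ge o_k-\omega(w).\label{eq:obs}
\end{align}
\end{Lemma}

\begin{Lemma}[Perturbations]\label{lem:pert}
Let $M\in\N$. In adapted coordinates, replace $f_a$ by $f_a+\eta_a$ and $h$ by $h+\psi$,
where $\eta_a,\psi$ are analytic and
\[
 \ord\eta_a^k\ge\max\{r_k,M-o_k\}-\omega(a)\quad\text{for all }a,k,\qquad\ord\psi\ge M.
\]
Then the Markov parameters of weight less than $M$ do not change.
\end{Lemma}

\subsection{Proofs of the results on partial realization}

\begin{proof}[Proof of Theorem \ref{th:nest}]
\textbf{Part 1.} Let $M\le s_{k+1}$ be finite. Put $\psi=0$, $\eta_a^j=0$ for $j\le k$,
and $\eta_a^j=-f_a^j$ for $j>k$. Since $f_a^j=f_az_j$, \eqref{eq:reach} gives
$\ord f_a^j\ge r_j-\omega(a)$. For $j>k$ we have $r_j\ge M-o_j$, so Lemma \ref{lem:pert}
applies. The perturbed vector fields are tangent to $\{z_{k+1}=\dots=z_n=0\}$, and the
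restriction of the perturbed system to this set is $\Sigma_k$. Hence $\Sigma_k$
reproduces the Markov parameters of weight less than $M$.

If $N=s_{k+1}$ is finite, then $\nu_N\ge k+1$ by Lemma \ref{lem:rank}. The number $\nu_N$
depends only on the data of order $N$. By the same lemma, applied to any $N$-partial
realization, that realization has dimension at least $k+1$.

\textbf{Part 2.} The formula for $\nu_N$ is in Lemma \ref{lem:rank}. It implies
$s_{\nu_N+1}>N$, so $\Sigma_{\nu_N}$ is an $N$-partial realization. It is minimal by
Lemma \ref{lem:rank}. If $N$ bounds every finite $s_k$, then $s_{\nu_N+1}=\infty$ and all
Markov parameters are reproduced.

\textbf{Part 3.} Since $f_q(x_0)=0$, we have $[f_q,f_\ell](x_0)=-A_qf_\ell(x_0)$ and
$e(f_q\varphi)=(A_qe)\varphi$. As $\omega(q)=0$, each $A_q$ preserves every $F_i$ and
every $Z_j$. Therefore
\[
 A_qe_k\in\Span\{e_j\mid r_j\le r_k,\ o_j\ge o_k\}.
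\]
Group the basis vectors by their pair of labels. Order the groups by increasing $r$ and,
for equal $r$, by decreasing $o$. All the $A_q$ are then block upper triangular.

A block triangular linear switched system is uniformly exponentially stable if and only
if each of its diagonal block systems is. Indeed, the transition matrices of those
systems are the diagonal blocks of the full transition matrix, and the converse follows
by variation of constants. The drifts of $\Sigma_{\nu_N}$ vanish at $0$. Their Jacobians
are the principal submatrices of the $A_q$ on the groups with $r+o\le N$. These
submatrices are block triangular, and their diagonal blocks are among the original ones.
So $\Sigma_{\nu_N}$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}]
Data that come from an NSS are convergent, and their blocks have finite rank by Lemma
\ref{lem:rank}. Conversely, let $S$ be admissible and let $\bar S$ be its extension by
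zero to $X^*$. Then $\bar S$ is convergent. The space $L$ is spanned by elements that are
homogeneous for $\omega$. Let $\ell$ be homogeneous of weight $i$. If $i>N$, the map
$w\mapsto\bar S(\ell w)$ is zero. If $i\le N$, it is the extension by zero of
$\Lambda_{i,N-i}\ell$. So the Lie rank of $\bar S$ is at most
$\sum_i\rank\Lambda_{i,N-i}$, which is finite. By Theorem \ref{th:fliess},
$\bar S=S_\Sigma$ for some NSS $\Sigma$. Now apply Part 2 of Theorem \ref{th:nest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
\textbf{Existence of pivots.} Apply Construction \ref{con} to any $N$-partial
realization, and keep $r_k,o_k,\ell_k$ for $k\le\nu$. The $k$th vector of the dual basis
vanishes on $Z_{o_k+1}$. By the definition of that space, it equals $d(f_{P_k}h)(x_0)$
for a test $P_k$ of weight at most $o_k$. Conditions (P1)--(P3) follow from
\eqref{eq:adapt} and duality.

\textbf{Pivots are adapted to every minimal partial realization.} Fix any system of
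pivots and any minimal $N$-partial realization $\Sigma$. Its dimension is $\nu$. Put
$e_k=f_{\ell_k}(x_0)$, $H_j=f_{P_j}h$ and $\theta_j=dH_j(x_0)$. If $r_k\le r_j$, then
$r_k+o_j\le N$, so $\theta_j(e_k)=\delta_{jk}$ by (P3). After sorting the indices by $r$,
the matrix $(\theta_j(e_k))$ is triangular with unit diagonal. Hence the $e_k$ and the
$\theta_j$ are bases.

The space $F_i$ contains the $e_k$ with $r_k\le i$, and by (P2) it is annihilated by the
$\theta_j$ with $r_j>i$. The space $Z_i$ contains the $e_k$ with $o_k\ge i$ by (P1), and
it is annihilated by the $\theta_j$ with $o_j<i$. Counting dimensions gives
\eqref{eq:adapt}. We may therefore write $\Sigma$ in the adapted coordinates defined by
the pivots $\ell_k$.

\textbf{Comparison with the algorithm.} By Lemma \ref{lem:ord}, the series $\hat h$,
$\varphi_j$ and $\varphi_{a,j}$ are subseries of the Taylor series of $h$, $H_j$ and
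$f_aH_j$. So they converge near $0$, and
\[
 \ord(h-\hat h)>N,\qquad\ord(H_j-\varphi_j)>N-o_j,\qquad
 \ord(f_aH_j-\varphi_{a,j})>N-o_j-\omega(a).
\]
The entry $J_{jk}(0)$ is $\delta_{jk}$ if $r_k+o_j\le N$. Otherwise it is zero and
$j\ne k$. Thus $J(0)$ is the identity.

By \eqref{eq:obs} we have $\ord\partial_kH_j\ge o_k-o_j$, and hence
$\ord J_{jk}\ge o_k-o_j$. Each term of the minor obtained by deleting row $j$ and column
$k$ therefore has order at least $o_j-o_k$. Since $\det J(0)=1$, this gives
$\ord(J^{-1})_{kj}\ge o_j-o_k$. The $j$th entry of $J(\hat f_a-f_a)$ is
\[
 \varphi_{a,j}-f_a\varphi_j=(\varphi_{a,j}-f_aH_j)+f_a(H_j-\varphi_j).
\]
By \eqref{eq:reach} its order exceeds $N-o_j-\omega(a)$. Multiplying by $J^{-1}$, we get
$\ord(\hat f_a^k-f_a^k)>N-o_k-\omega(a)$. So $\Sigma$ differs from the output of the
algorithm by a perturbation that satisfies \eqref{eq:free}. This proves the ``only if''
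assertion of Part 2.

\textbf{Conclusion.} The perturbations that satisfy \eqref{eq:free} form a vector space.
Hence every system described in Part 2 differs from our fixed $\Sigma$ by such a
perturbation. Since $N+1-o_k>r_k$, Lemma \ref{lem:pert} applies with $M=N+1$. Each of
these systems is thus an $N$-partial realization of dimension $\nu$. This completes
Parts 1 and 2.

If $\Lambda_{0,N}=0$, then $S(\ell_kP_k)=1$ forces $r_k\ge1$ for all $k$. Only finitely
many monomials then have weight at most $N$. By Part 2 we may delete all other monomials
from $\hat f_a$ and $\hat h$, which proves Part 3.
\end{proof}

\subsection{Proof of the result on model reduction}

\begin{proof}[Proof of Theorem \ref{th:err}]
Suppose that $S$ and $S'$ are convergent, with common constants $K,R$, and that they
agree on the words of weight less than $M$. For $0<\eps\le1$ and $|v|\le1/(2R|X|)$,
\eqref{eq:cf} gives
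\begin{equation}\label{eq:comp}
 \|y_S^\eps(v)-y_{S'}^\eps(v)\|\le2K\eps^M\sum_{l\ge0}(R|X||v|)^l\le4K\eps^M.
\end{equation}

\textbf{Upper bound in Part 1.} If $s\ge1$, let $\hat\Sigma$ be a minimal
$(s-1)$-partial realization. Its dimension is $\nu_{s-1}\le k$. If $s=0$, let
$\hat\Sigma$ have dimension zero. If $S=S_\Sigma$, Theorem \ref{th:nest} gives
$s=s_{k+1}$ and allows the choice $\hat\Sigma=\Sigma_k$. In each case \eqref{eq:comp}
applies with $M=s$.

\textbf{Lower bound in Part 1.} By \eqref{eq:comp} with $M=s+1$, replacing $S$ by the
Markov parameters of an $s$-partial realization changes $E_k$ by $O(\eps^{s+1})$. In this
part of the proof we may therefore assume that $S=S_\Sigma$, where $\Sigma$ has dimension
$n=\nu_s>k$. By Lemma \ref{lem:rank}, all its labels are finite and $s_j\le s$ for every
$j\le n$. Write $\Sigma$ in adapted coordinates.

\emph{Step 1: rescaling.} Put $\Delta_\eps\xi=(\eps^{r_1}\xi_1,\dots,\eps^{r_n}\xi_n)$.
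If $\ord\varphi\ge i$, then $\eps^{-i}\varphi(\Delta_\eps\xi)$ extends analytically to a
neighbourhood of $(\eps,\xi)=(0,0)$. By \eqref{eq:reach}, the vector fields $g_a$ with
components
\[
 g_a^j(\eps,\xi)=\eps^{\omega(a)-r_j}f_a^j(\Delta_\eps\xi)
\]
are analytic near $(0,0)$. For $\eps\ne0$ they describe $\Sigma^\eps$ in the coordinates
$\xi$.

Split $\ell_j=\sum_{i\le r_j}\ell_{j,i}$ into parts that are homogeneous of weight $i$.
Since $f_{\ell_j}(0)$ is the $j$th unit vector, so is
$\sum_i\eps^{r_j-i}g_{\ell_{j,i}}(\eps,0)$ for $\eps\ne0$. By continuity this also holds
at $\eps=0$. So the Lie algebra generated by the $g_a(0,\cdot)$ has rank $n$ at $0$.

Let $x_v(\eps,\xi)$ be the state reached from $\xi$ by the fields $g_a(\eps,\cdot)$ under
the experiment $v$. If $\tau$ is small, it is defined for all $|v|\le\tau$ and all
$(\eps,\xi)$ in a fixed box around $(0,0)$. It is jointly analytic in $\eps$, $\xi$ and
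the dwell times.

\emph{Step 2: rescaled states are separated at order $\eps^s$.} Put
$G_v(\eps,\xi)=h(\Delta_\eps x_v(\eps,\xi))$. Its Taylor series in the dwell times is
\[
 \sum_w\eps^{\omega(w)}(f_wh)(\Delta_\eps\xi)\,I_w(v).
\]
The derivative in $\xi_j$ of the coefficient of $I_w(v)$ is
$\eps^{\omega(w)+r_j}(\partial_jf_wh)(\Delta_\eps\xi)$. By \eqref{eq:obs} it is divisible
by $\eps^{s_j}$. By analyticity,
\[
 \partial G_v/\partial\xi_j=\eps^{s_j}\,\Gamma_{v,j}(\eps,\xi)
\]
with $\Gamma_{v,j}$ analytic. The Taylor series of $\Gamma_{v,j}(0,0)$ in the dwell
times is $\sum_{\omega(w)=o_j}e_j(f_wh)\,I_w(v)$.

We claim that the $n$ maps $v\mapsto\Gamma_{v,j}(0,0)$, on the experiments with
$|v|\le\tau/2$, are linearly independent. Suppose that $\sum_jc_j\Gamma_{v,j}(0,0)=0$
for all such $v$. Differentiating in the dwell times, as in Section \ref{s:real}, gives
\[
 \sum_{j:\,o_j=\omega(w)}c_j\,e_j(f_wh)=0\qquad\text{for every word }w.
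\]
So for each $i$, the vector $\sum_{o_j=i}c_je_j\in Z_i$ lies in $Z_{i+1}$. By
\eqref{eq:adapt}, all $c_j$ vanish. This proves the claim.

We can thus choose $n$ pairs, each consisting of an experiment of duration at most
$\tau/2$ and an output component, such that the corresponding $n\times n$ matrix
$\Gamma(\eps,\xi)$ is invertible at $(0,0)$. Let $G(\eps,\xi)\in\R^n$ collect the
corresponding components of the $G_v$. Choose a cube $B$ centred at $0$ on which
$\|\Gamma(\eps,\xi)-\Gamma(0,0)\|\le c_1:=1/(2\|\Gamma(0,0)^{-1}\|)$ for all small
$\eps$. For $\xi,\xi'\in B$,
\[
 G(\eps,\xi)-G(\eps,\xi')=\bar\Gamma\,
 \operatorname{diag}(\eps^{s_1},\dots,\eps^{s_n})(\xi-\xi'),
\]
where $\bar\Gamma$ is the mean of $\Gamma$ on the segment from $\xi'$ to $\xi$. Since
$s_j\le s$, we obtain, for small $\eps>0$,
\begin{equation}\label{eq:sep}
 \|G(\eps,\xi)-G(\eps,\xi')\|\ge c_1\eps^s\|\xi-\xi'\|.
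\end{equation}

\emph{Step 3: a fixed cube of rescaled states is reached continuously.} At $\eps=0$, the
fields $g_q+\sum_ju_jg_{(q,j)}$, with $q\in Q$ and $u\in[-1,1]^m$, generate the same Lie
algebra as the $g_a$. By Step 1 and Lemma \ref{lem:krener}, there is a family of
experiments $v(t)=(q_1,u_1,t_1)\cdots(q_n,u_n,t_n)$ and a vector $t^*$ with positive
entries such that $t\mapsto x_{v(t)}(0,0)$ has rank $n$ at $t^*$. We may take $t^*$ so
small that $|v(t^*)|<\tau/2$ and $x_{v(t^*)}(0,0)$ is interior to $B$. The implicit
function theorem gives a closed cube $B'\subset B$, of some side $\rho>0$, and a
continuous map $t(\eps,\xi)$ with positive entries such that
\[
 x_{v(t(\eps,\xi))}(\eps,0)=\xi,\qquad|v(t(\eps,\xi))|\le\tau/2
\]
for all $\xi\in B'$ and all small $\eps$. The cube does not depend on $\eps$.

\emph{Step 4: every model confuses two distant states.} Fix a small $\eps>0$ and a
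$k$-state model. By (M1), the map $\xi\mapsto\chi(v(t(\eps,\xi)))$ is continuous on
$B'$. Since $k<n$, Lemma \ref{lem:leb} gives $\xi,\xi'\in B'$ with the same image and
$\|\xi-\xi'\|=\rho$. Continue both experiments by those chosen in Step 2. By (M2) the
model gives equal responses. By \eqref{eq:sep}, for one of the continuations the true
responses differ by at least $c_1\rho\,\eps^s$. So the model has error at least
$c_1\rho\,\eps^s/2$ on an experiment of duration at most $\tau$. This proves Part 1.

\textbf{Part 2.} Now $\Sigma$ is the stable system of the statement. All its drifts
vanish at $x_0$, so $F_0=\{0\}$ and $s\ge1$. The lower bound follows from Part 1 by
restricting a model to a short horizon. The truncation $\hat\Sigma=\Sigma_{\nu_{s-1}}$
has dimension at most $k$, and it is stable by Theorem \ref{th:nest}.

Take $x_0=0$ and extend the $f_a$ and $h$ holomorphically to a complex neighbourhood of
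$0$. On a smaller neighbourhood,
$\|f_q(x)-A_qx\|\le C_1\|x\|^2$ and $\sum_j\|f_{(q,j)}(x)\|\le C_1$. Let $\eps$ be
complex. As long as a solution of $\Sigma^\eps$ stays in a small ball $\|x\|\le\beta$,
variation of constants gives
\[
 \|x(t)\|\le KC_1(\beta^2+|\eps|)/\lambda,
\]
where $K,\lambda$ are the constants in the definition of stability. Choose $\beta$ and
then $\eps_0$ so that the right side is at most $\beta/2$ for $|\eps|\le\eps_0$. The
solution then never leaves the ball. The same argument applies to $\hat\Sigma$. Hence
\[
 D_v(\eps)=y_{\Sigma^\eps}(v)-y_{\hat\Sigma^\eps}(v)
\]
is holomorphic on a disc $|\eps|<\eps_0$ and bounded there by a constant $C_2$, where
neither $\eps_0$ nor $C_2$ depends on $v$.

For fixed modes and input values, the Taylor coefficients of $D_v$ at $\eps=0$ are
analytic functions of the dwell times on $[0,\infty)^l$. By \eqref{eq:comp}, those of
degree less than $s$ vanish for small dwell times. So they vanish identically. The
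Schwarz lemma gives $\|D_v(\eps)\|\le C_2(|\eps|/\eps_0)^s$ for every $v$.
\end{proof}

\section{Discussion and conclusions}\label{s:concl}

The numbers $s_k=r_k+o_k$ govern both partial realization and asymptotic model reduction
of an NSS. The minimal dimension at order $N$ counts the $s_k$ that are at most $N$, and
the first discarded $s_k$ is the optimal error exponent.

\head{Systems identification}
Formula \eqref{eq:nu} gives the exact number of states that noise-free data force, and
\eqref{eq:free} lists the Taylor coefficients that they leave undetermined. Ranks are
not continuous in the data, and we do not treat noise.

\head{Model reduction}
Theorem \ref{th:err} determines the exponent but not the constants. For example, with
the Volterra weight at an equilibrium whose linearization is minimal, all $s_k$ equal
$1$. The constants then decide between models, and balancing is the more informative
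tool. The exponents matter for short horizons, and for states that the linearization
does not reach or does not observe.

\head{Extension to more general classes of hybrid systems}
Our coordinates are built from flows near one initial state. The proofs do not cover
guards, reset maps or discrete time. We do not know whether a rank formula holds when
the transition maps are not invertible.

\begin{thebibliography}{99}\small

\bibitem{AI} D.~M. Andreieva and S.~Yu. Ignatovich. Homogeneous approximation for
minimal realizations of series of iterated integrals. \emph{Visnyk of V.~N. Karazin
Kharkiv National University, Ser. Mathematics, Applied Mathematics and Mechanics}, 96,
2022.

\bibitem{Astolfi} A.~Astolfi. Model reduction by moment matching for linear and
nonlinear systems. \emph{IEEE Trans. Automat. Control}, 55:2321--2336, 2010.

\bibitem{Bastug} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski, and J.~Leth. Model
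reduction by moment matching for linear switched systems. arXiv:1403.1734, 2014.

\bibitem{BLM} K.~Beauchard, J.~Le Borgne, and F.~Marbach. Convergent realizations of Lie
subalgebras. arXiv:2607.06490, 2026.

\bibitem{Bellaiche} A.~Bella\"{\i}che. The tangent space in sub-Riemannian geometry. In
\emph{Sub-Riemannian Geometry}, pages 1--78. Birkh\"auser, 1996.

\bibitem{CK} N.~A. Corbin and B.~Kramer. Nonlinear balanced truncation model reduction
through scalable Taylor series. arXiv:2604.23044, 2026.

\bibitem{Crouch} P.~E. Crouch. Dynamical realizations of finite Volterra series.
\emph{SIAM J. Control Optim.}, 19:177--202, 1981.

\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear
approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{Fliess81} M.~Fliess. Fonctionnelles causales non lin\'eaires et
ind\'etermin\'ees non commutatives. \emph{Bull. Soc. Math. France}, 109:3--40, 1981.

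\bibitem{Fliess83} M.~Fliess. R\'ealisation locale des syst\`emes non lin\'eaires,
alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives.
\emph{Invent. Math.}, 71:521--537, 1983.

\bibitem{Gollmann} D.~Gollmann. Partial realization by discrete-time internally bilinear
systems: an algorithm. In \emph{Mathematical Theory of Networks and Systems}, Beer
Sheva, 1983.

\bibitem{GL} W.~B. Gragg and A.~Lindquist. On the partial realization problem.
\emph{Linear Algebra Appl.}, 50:277--319, 1983.

\bibitem{Hermes} H.~Hermes. Nilpotent and high-order approximations of vector field
systems. \emph{SIAM Review}, 33:238--264, 1991.

\bibitem{HMP} D.~Hinrichsen, W.~Manthey, and D.~Pr\"atzel-Wolters. The Bruhat
decomposition of finite Hankel matrices. \emph{Systems Control Lett.}, 7:173--182, 1986.

\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University
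Press, 1941.

\bibitem{Isidori73} A.~Isidori. Direct construction of minimal bilinear realizations
from nonlinear input-output maps. \emph{IEEE Trans. Automat. Control}, 18:626--631, 1973.

\bibitem{IsidoriBook} A.~Isidori. \emph{Nonlinear Control Systems}, third edition,
Chapter 3. Springer, 1995.

\bibitem{Jakubczyk} B.~Jakubczyk. Convergence of power series along vector fields and
their commutators; a Cartan--K\"ahler type theorem. \emph{Ann. Polon. Math.},
74:117--132, 2000.

\bibitem{Jean} F.~Jean. Control of nonholonomic systems and sub-Riemannian geometry.
arXiv:1209.4387, 2012.

\bibitem{Kalman} R.~E. Kalman. On minimal partial realizations of a linear input/output
map. In \emph{Aspects of Network and System Theory}, pages 385--407. Holt, Rinehart and
Winston, 1971.

\bibitem{Krener74} A.~J. Krener. A generalization of Chow's theorem and the bang-bang
theorem to nonlinear control problems. \emph{SIAM J. Control}, 12:43--52, 1974.

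\bibitem{Krener75} A.~J. Krener. Bilinear and nonlinear realizations of input-output
maps. \emph{SIAM J. Control}, 13:827--834, 1975.

\bibitem{PvS} M.~Petreczky and J.~H. van Schuppen. Partial-realization theory and
algorithms for linear switched systems: a formal power series approach.
arXiv:1010.5160, 2010.

\bibitem{PWL} M.~Petreczky, R.~Wisniewski, and J.~Leth. Moment matching for bilinear
systems with nice selections. arXiv:1605.04414, 2016.

\bibitem{Redmann} M.~Redmann. Tree-based solution representations for quadratic bilinear
systems and their consequences in model order reduction. arXiv:2607.07841, 2026.

\bibitem{Reutenauer} C.~Reutenauer. The local realization of generating series of finite
Lie rank. In \emph{Algebraic and Geometric Methods in Nonlinear Control Theory}, pages
33--43. Reidel, 1986.

\bibitem{Rissanen} J.~Rissanen. Recursive identification of linear systems. \emph{SIAM
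J. Control}, 9:420--430, 1971.

\bibitem{Rugh} W.~J. Rugh. \emph{Nonlinear System Theory: The Volterra/Wiener Approach}.
Johns Hopkins University Press, 1981.

\bibitem{Scherpen} J.~M.~A. Scherpen. Balancing for nonlinear systems. \emph{Systems
Control Lett.}, 21:143--153, 1993.

\bibitem{SBIR} G.~Sklyar, P.~Barkhayev, S.~Ignatovich, and V.~Rusakov. Implementation of
the algorithm for constructing homogeneous approximations of nonlinear control systems.
arXiv:2111.15314, 2021.

\bibitem{Sontag} E.~D. Sontag. \emph{Mathematical Control Theory}, second edition.
Springer, 1998.

\bibitem{Tether} A.~J. Tether. Construction of minimal linear state-variable models from
finite input-output data. \emph{IEEE Trans. Automat. Control}, 15:427--436, 1970.

\end{thebibliography}

\appendix

\section{Proof of the lemmas on adapted coordinates}\label{a:coord}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
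For $\ell\in L_i$ and $e=f_\ell(x_0)$ we have $S_\Sigma(\ell w)=e(f_wh)$. So
$\Lambda_{i,j}$ is the composition of the surjection $L_i\to F_i$ with a map whose kernel
is $F_i\cap Z_{j+1}$. The first formula now follows from \eqref{eq:adapt}.

If $s_k\le N$, the index $k$ is counted $N-s_k+1$ times in the first sum of
\eqref{eq:nu} and $N-s_k$ times in the second. If $s_k>N$, it is counted in neither.
This gives the second formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ord}]
\textbf{Taylor coefficients.} Expand the flows in Construction \ref{con} one at a time,
starting with $e^{z_1Y_1}$. The coefficient of $z^\alpha$ in $\varphi$ is
$(Y_n^{\alpha_n}\cdots Y_1^{\alpha_1}\varphi)(0)/\alpha!$. If $\wt\alpha<\infty$, only
fields $Y_k=f_{\ell_k}$ occur, and the operator is $f_{\ell^\alpha}$.

\textbf{Proof of \eqref{eq:reach}.} We first show that, for $i\in\N$,
\begin{equation}\label{eq:priv}
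 \ord\varphi>i\iff(f_w\varphi)(0)=0\text{ for all }w\in W_i.
\end{equation}
The implication from right to left follows from the formula for the coefficients.

For the converse, assume that $\ord\varphi>i$. We show by induction on $l$ that
$(f_{\lambda_1\cdots\lambda_l}\varphi)(0)=0$ whenever $\lambda_\mu\in L_{i_\mu}$ and
$i_1+\dots+i_l\le i$. Every word in $W_i$ is such a product. The case $l=0$ says that
$\varphi(0)=0$, which is true.

Let $l\ge1$. By \eqref{eq:adapt}, $\lambda_\mu$ is a linear combination of the $\ell_k$
with $r_k\le i_\mu$ and of an element of $L_{i_\mu}$ whose vector field vanishes at $0$.
By multilinearity we may assume that each factor is of one of these two kinds.
Exchanging two neighbouring factors changes the product by a product of $l-1$ factors,
in which their bracket lies in $L_{i_\mu+i_{\mu+1}}$. By the induction hypothesis, we may
therefore reorder the factors freely. If the vector field of some factor vanishes at
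$0$, move that factor to the far left. The value at $0$ is then zero. Otherwise sort the
factors into $\ell^\alpha$. Then $\wt\alpha\le i$, and the value is zero because
$\ord\varphi>i$. This proves \eqref{eq:priv}.

Now let $0\le i<\ord\varphi-\omega(a)$ and $w\in W_i$. Then $wa\in W_{i+\omega(a)}$, so
$(f_wf_a\varphi)(0)=0$ by \eqref{eq:priv}. Applying \eqref{eq:priv} to $f_a\varphi$ gives
$\ord(f_a\varphi)>i$, which proves \eqref{eq:reach}.

\textbf{Proof of \eqref{eq:obs}.} Since $r_k$ is finite, $\partial_k$ maps monomials of
infinite weight to terms of infinite order. Consider a monomial $z^\alpha$ that occurs in
$f_wh$, with $\alpha_k>0$ and $\wt\alpha<\infty$. Let $j$ be the largest index with
$\alpha_j>0$. Then $j\ge k$, and $\ell^\alpha w=\ell_j\pi$ with
$\pi\in\Span W_{\wt\alpha-r_j+\omega(w)}$. The coefficient of $z^\alpha$ is
$e_j(f_\pi h)/\alpha!$. By \eqref{eq:adapt}, $e_j$ annihilates $f_{w'}h$ for every word
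$w'$ of weight less than $o_j$. As the coefficient is not zero,
$\wt\alpha-r_j+\omega(w)\ge o_j$. The ordering of the flows now gives
\[
 \wt\alpha+\omega(w)\ge s_j\ge s_k=r_k+o_k.
\]
So $\partial_kz^\alpha$ has order $\wt\alpha-r_k\ge o_k-\omega(w)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Put $\tilde f_a=f_a+\eta_a$ and $\tilde h=h+\psi$. Since
$\ord\eta_a^k\ge r_k-\omega(a)$, each term $\eta_a^k\partial_k\varphi$ has order at least
$\ord\varphi-\omega(a)$. (If $r_k=\infty$, it has infinite order.) Hence
\eqref{eq:reach} also holds for $\tilde f_a$. We show by induction on $|w|$ that
\[
 \ord(\tilde f_w\tilde h-f_wh)\ge M-\omega(w).
\]
For the empty word this is the assumption on $\psi$. For the induction step write
\[
 \tilde f_{aw}\tilde h-f_{aw}h
 =\tilde f_a(\tilde f_w\tilde h-f_wh)+\sum_k\eta_a^k\,\partial_kf_wh.
\]
The first term has order at least $M-\omega(w)-\omega(a)$. If $r_k$ and $o_k$ are finite,
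then by \eqref{eq:obs} the $k$th term of the sum has order at least
\[
 (M-o_k-\omega(a))+(o_k-\omega(w))=M-\omega(aw).
\]
If $r_k$ or $o_k$ is infinite, one of its two factors has infinite order. This completes
the induction. When $\omega(w)<M$, the difference has positive order and so vanishes at
$0$.
\end{proof}

\section{Two classical facts}\label{a:class}

\begin{Lemma}[{\cite{Krener74}; see also \cite[Chapter 4]{Sontag}}]\label{lem:krener}
Let $\mathcal F$ be a family of analytic vector fields on a neighbourhood of $0\in\R^n$
whose Lie algebra has rank $n$ at $0$. For every $\theta>0$ there are
$V_1,\dots,V_n\in\mathcal F$ and $t^*\in(0,\theta)^n$ such that
$t\mapsto e^{t_nV_n}\circ\dots\circ e^{t_1V_1}(0)$ has rank $n$ at $t^*$.
\end{Lemma}

\begin{Lemma}\label{lem:leb}
A continuous map from a closed $n$-cube to a metric space of covering dimension less
than $n$ takes the same value at two points that lie on opposite faces.
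\end{Lemma}

\begin{proof}
Suppose not. Then the images of any two opposite faces are disjoint compact sets, so
their distance exceeds some $\gamma>0$ common to all pairs. The image of the cube is
compact and has dimension less than $n$. It therefore has a finite cover by relatively
open sets of diameter less than $\gamma$ in which no point lies in more than $n$ members.
The preimages form a finite open cover of the cube, and none of them meets two opposite
faces. By Lebesgue's covering theorem \cite{HW}, some point lies in at least $n+1$
members of any such cover. This is a contradiction.
\end{proof}

\end{document}
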